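\documentclass[aps,pra,10pt,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Decodable region of random hypergraph-product codes with large
check weight: matching bounds at high rate or low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the decodable region in the plane of error probability $p$ and
decoder temperature $T$ for hypergraph-product codes built from a
uniformly random $(\ell,m)$-regular matrix, with independent $X$ and $Z$
errors and ideal syndrome measurement. The cluster bound of Kovalev,
Prabhakar, Dumer, and Pryadko shrinks to a point as the check weight
grows. We prove lower and upper bounds that coincide when first the block
length, and then the weight, tend to infinity at a fixed design rate $R$.
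Above the Nishimori line the boundary is
$\ln(1+e^{-2/T})+2p/T=\frac12(1-R)\ln2$. We obtain the entire region for
$R\ge3/5$, its part with $p<2.5\%$ for $1/3<R<3/5$, and its part with
$p<4\%$ for $1/25\le R\le1/3$. The limiting temperature at $p=0$ is the
highest at which any CSS family of that rate can be decodable in both
sectors. We also extend the cluster bound down to zero temperature for all
CSS codes with bounded check weights and at least logarithmic distance.
\end{abstract}

\maketitle

\section{Introduction}

A decoder for a quantum code works with an assumed error probability,
which need not be the true one. In the mapping of decoding to a
random-bond Ising model~\cite{DKLP,KP}, the true probability $p$ sets the
disorder and the assumed one sets the temperature $T$. They agree on the
Nishimori line. The decodable region of the $(p,T)$ plane thus records
both the maximum-likelihood (ML) threshold and the amount of mismatch that
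the decoder tolerates.

For quantum low-density parity-check (LDPC) codes, lower bounds for this
region come from counting irreducible logical operators. Dumer, Kovalev,
and Pryadko~\cite{DKP} used such a count to bound the threshold of
minimum-weight decoding. Kovalev, Prabhakar, Dumer, and Pryadko extended
it to finite temperatures in Theorem~2 of Ref.~\cite{KPDP}; a version for
free energy densities is in Ref.~\cite{JDKP}. With checks of weight $w$,
their region is confined to $p\lesssim1/(4w^2)$ and $T<2/\ln(w-1)$. It
also omits low temperatures, which they left as an open problem. Their
simulations of hypergraph-product codes~\cite{TZ} indicate a much larger
region.

More recent results include thresholds for efficient decoding of
hypergraph products of expanders~\cite{FGL}, a concatenated quantum LDPC
ensemble that approaches the hashing bound~\cite{MSTW}, and quantum Tanner
codes that approach the erasure capacity~\cite{PSZ}. These do not locate
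the boundary away from the Nishimori line.

Here we locate that boundary for random hypergraph-product codes of large
but bounded weight. Our main result, Theorem~\ref{th:main}, says that the
decodable region converges to the one known for classical random
codes~\cite{Montanari,MM}, with $(1-R)/2$ checks per bit. We prove this in
the whole plane for design rates $R\ge3/5$, and in an explicit strip of
small $p$ for $1/25\le R<3/5$. Both dimensions of the region stay of order
one as $w\to\infty$. The usual average over codes is of little help in the
proof, since a product code of length $n$ is specified by only
$O(\sqrt n\log n)$ random bits and has exponentially many low-weight
stabilizers. We use the randomness only to establish three properties of
the seed matrix, and then count cycles deterministically.

Section~\ref{sec:background} sets up the notation.
Section~\ref{sec:bounds} states two short bounds for general codes and
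then the main theorem. Section~\ref{sec:numerics} compares the limiting
boundary with published simulations, and Sec.~\ref{sec:conclusion} lists
what remains open. All proofs are in the Appendices.

\section{Background}
\label{sec:background}

\subsection{CSS codes}

A Calderbank-Shor-Steane (CSS) code of length $n$ is given by binary
matrices $G$ and $H$ with $n$ columns and $GH^T=0$. We consider $X$
errors. Vectors in $\ker H$ are \emph{cycles}, and those in the row space
$\mathcal C_G$ of $G$ are \emph{trivial}. A nonzero cycle is
\emph{irreducible} if it is not a sum of two nonzero cycles with disjoint
supports. Let $\mathcal I$ be the set of nontrivial irreducible cycles.
Each has weight at least the code distance $d$.

We identify a vector with its support and write $|c|$ for its weight. The
symbol $\log$ denotes the binary logarithm, $h$ is the binary entropy in
bits, and $u_+=\max(u,0)$.

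\subsection{Decoding and the homological difference}

Let $K=1/T$ and $z=e^{-2K}$. For an error $e$, a vector $c$, and a set
$\mathcal D$ of vectors, put
\[
L(c)=z^{|e+c|-|e|},\qquad \Xi(\mathcal D)=\sum_{c\in\mathcal D}L(c).
\]
The homological difference and the decoding probability of
Ref.~\cite{KPDP} are
\begin{equation}
\Delta F_e=\ln\Xi(\ker H)-\ln\Xi(\mathcal C_G)\ge0,\qquad
P_{\rm succ}=[\exp(-\Delta F_e)]_p .
\end{equation}
Here $[\,\cdot\,]_p$ is the average over errors whose bits are
independently equal to one with probability $p<1/2$. A point $(p,K)$ is
\emph{decodable} for a sequence of codes if $P_{\rm succ}\to1$. This holds
whenever $[\Delta F_e]_p\to0$. The Nishimori line is $K=K_p$, where
$e^{-2K_p}=p/(1-p)$. We also write
\[
C(p,K)=(1-p)z+p/z .
\]
This is less than one for $0<K<K_p$ and equals one at $K_p$. Its minimum
$2\sqrt{p(1-p)}$ is attained at $K_p/2$.

\subsection{Quantum hypergraph-product codes}

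Let $M$ be a uniformly random $r\times\nu$ binary matrix with column
weight $\ell$ and row weight $m$, and let $\rho=\ell/m=r/\nu<1$. The
$(\ell,m)$ quantum hypergraph-product (QHP) code is the product of $M$
with its transpose~\cite{TZ}. Reference~\cite{KPDP} uses the same product,
but draws $M$ from Gallager's layered version of the regular ensemble and
drops dependent rows. We keep all rows.

A vector is a pair $(A,B)$ of binary matrices, of sizes $\nu\times\nu$ and
$r\times r$, and its syndrome is $MA+BM$. The trivial cycles are
$(YM,MY)$ with $Y\in\F^{\nu\times r}$. The length is $n=\nu^2+r^2$, the
checks have weight $w=\ell+m$, and the $X$ and $Z$ sectors are equivalent
under transposition. The rate is at least the design rate $R$, where
\begin{equation}
R=\frac{(1-\rho)^2}{1+\rho^2},\qquad
\theta\equiv\frac{1-R}{2}=\frac{r\nu}{n}=\frac1{\rho+1/\rho}.
\label{eq:theta}
\end{equation}
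The distance is at least the smallest weight of a nonzero vector in
$\ker M$ or $\ker M^T$~\cite{TZ}.

\section{Analytical bounds}
\label{sec:bounds}

\subsection{Lower bound for general codes}

Theorem~2 of Ref.~\cite{KPDP} gives $[\Delta F_e]_p\to0$ when
$(w-1)C(p,K)<e^{-1/D}$, for CSS codes with check weights at most $w$ and
$d\ge D\ln n$. Combining their cluster expansion with a fractional moment,
as in Gallager's bounds~\cite{Gallager}, fills in all lower temperatures.

\begin{theorem}
\label{th:general}
For CSS codes with $n\to\infty$, row weights of $H$ at most $w$, and
$d\ge D\ln n$, one has $[\Delta F_e]_p\to0$ whenever
\[
(w-1)\,C\bigl(p,\min(K,K_p/2)\bigr)<e^{-1/D}.
\]
\end{theorem}

This settles the problem posed at the end of Ref.~\cite{KPDP}. The region
still disappears at large $w$.

\subsection{Upper temperature bound for general codes}

Theorem~3 of Ref.~\cite{KPDP} gives the necessary condition
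$K-K^*\ge R\ln2$, where $\tanh K^*=e^{-2K}$. The same duality argument,
with a better estimate of the energy, gives the following.

\begin{theorem}
\label{th:upper}
Suppose that the rates of a sequence of CSS codes tend to $R>0$, and that
$(p,K)$ is decodable in both the $X$ and the $Z$ sector. Then
$\log(1+e^{-2K})\le(1-R)/2$.
\end{theorem}

\subsection{Decodable region of hypergraph-product codes}

Define
\begin{equation}
\Phi(p,K)=\log(1+z)+p\log(1/z),\qquad
\widehat\Phi(p,K)=\Phi\bigl(p,\min(K,K_p)\bigr).
\end{equation}
The function $\Phi$ is the cross entropy between the true error
probability $p$ and the assumed one, $q=z/(1+z)$. It decreases from $1$ to
$h(p)$ as $K$ goes from $0$ to $K_p$. Put
\[
p_*(R)=\begin{cases}
1/2,& R\ge3/5,\\
1/40,& 1/3<R<3/5,\\
1/25,& 1/25\le R\le1/3 .
\end{cases}
\]

\begin{theorem}
\label{th:main}
Fix a rational $\rho\in(0,3/4]$, so that $R\ge1/25$, and fix
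$0\le p<p_*(R)$ and $0<K<\infty$. There are $m_0$ and $c>0$ such that, for
every fixed $m\ge m_0$ with $\ell=\rho m$ an integer, the $(\ell,m)$ QHP
code has the following properties with probability tending to one as
$\nu\to\infty$.

(a) If $\widehat\Phi(p,K)<(1-R)/2$, then
$[\Delta F_e]_p\le e^{-c\sqrt n}$. Minimum-weight decoding also fails with
probability at most $e^{-c\sqrt n}$.

(b) If $\widehat\Phi(p,K)>(1-R)/2$, then $[\Delta F_e]_p\ge cn$ and
$P_{\rm succ}\le e^{-cn}$.
\end{theorem}

Let $p_H<1/2$ solve $h(p_H)=\theta$. For $p\le p_H$, let $K_0(p)\le K_p$
be the solution of $\Phi(p,K_0)=\theta$. We call $(p,K_0(p))$ a
\emph{boundary point}. The condition in part (a) reads $p<p_H$ and
$K>K_0(p)$. At $p=0$ it meets Theorem~\ref{th:upper}. So at these rates
that theorem is sharp, and it is attained asymptotically by LDPC codes.

The proof has two main parts. The first shows that at a boundary point
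$\ln\Xi(\ker H)$ is only a small multiple of $n$. The rows and the columns
of the matrix $MA=BM$ belong to lists determined by their weights, and a
product inequality bounds the number of such matrices
(Appendix~\ref{app:all}). This eliminates cycles of weight above
$\delta n$, for any fixed $\delta$. The second part treats lighter cycles.
Up to a few dense rows and columns, such a cycle is determined by a small
sample of its support, so the cost $\ln(w-1)$ per qubit in the cluster
bound is replaced by an arbitrarily small constant
(Appendix~\ref{app:light}). Describing a set by a small sample is the idea
of the container method~\cite{KW,Sapozhenko}.

\section{Comparison with numerical results}
\label{sec:numerics}

The simulations in Ref.~\cite{KPDP} concern $(3,4)$ codes, with $R=1/25$.
For them the cluster bound reaches $p=0.70\%$ and $T=1.12$, and for
$(3j,4j)$ codes both numbers tend to zero as $j$ grows. By
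Theorem~\ref{th:main}, the true upper boundary tends to a curve running
from $T=2.15$ at $p=0$ to $T=1.83$ as $p\to4\%$.

The theorem does not apply to $j=1$ or to $p\ge4\%$, so the following is
only an observation. The formula for $1/K_0(p)$ gives $2.15$, $1.43$, and
$1.11$ at $p=0$, $8\%$, and $10\%$. The Monte Carlo estimates for the dual
model in Ref.~\cite{KPDP} are $2.12$, $1.37$--$1.43$, and $1.11$--$1.27$,
where the ranges span their two extrapolations.

\section{Conclusion}
\label{sec:conclusion}

For random QHP codes with $R\ge1/25$, the collapse of the cluster bound at
large check weight is an artifact of the counting. In the range of
Theorem~\ref{th:main}, the limiting decodable region depends only on the
rate.

The value of $m_0$ is not explicit, and the decoders considered are not
claimed to be efficient. For $R<3/5$ we have not determined the boundary
at $p\ge p_*(R)$. The comparison above suggests that the same formula
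holds there.

\appendix

\section{Proofs of Theorems \ref{th:general} and \ref{th:upper}}

We use the decomposition of Ref.~\cite{KPDP}. Every cycle is a disjoint
union of a trivial cycle and some members of $\mathcal I$, and $L$ is
multiplicative over disjoint unions. Therefore
$\Xi(\ker H)\le\Xi(\mathcal C_G)\prod_{c\in\mathcal I}(1+L(c))$, and
\begin{equation}
\Delta F_e\le\sum_{c\in\mathcal I}\ln(1+L(c))\le\Xi(\mathcal I).
\label{eq:cluster}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:general}]
Let $\lambda=\min(1,K_p/2K)$. We have $\ln(1+x)\le x^\lambda/\lambda$ and
$[L(c)^\lambda]_p=C(p,\lambda K)^{|c|}$. There are at most $n(w-1)^{W-1}$
irreducible cycles of weight $W$~\cite{DKP}. By Eq.~(\ref{eq:cluster}),
$[\Delta F_e]_p=O\bigl(n[(w-1)C(p,\lambda K)]^d\bigr)$, which tends to
zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We use three facts from Ref.~\cite{KPDP}, Appendices A and D. First,
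$\Delta F_e\ge\Delta F_0$. Second, $\Delta F_0$ is nondecreasing in $z$.
Third, $\Delta F_0(G,H;K^*)=k\ln2-\Delta F_0(H,G;K)$, where $k$ is the
number of logical qubits.

By the first fact, decodability forces $\Delta F_0\to0$ at $K$ in both
sectors. By the third, $\Delta F_0(G,H;K^*)/n\to R\ln2$. By the second,
$z^*=e^{-2K^*}$ exceeds $z$.

For $z\le1$, the sum of $z^{|c|}$ over a coset of a linear code is at most
the sum over the code, by Fourier expansion. Hence, under the weights
$z^{|c|}$ on any linear code, each bit equals one with probability at most
$z/(1+z)$. This gives $\partial_z\Delta F_0\le n/(1+z)$. Integrating from
$z$ to $z^*$ and using $(1+z)(1+z^*)=2$, we get
$R\ln2\le\ln2-2\ln(1+z)$.
\end{proof}

\section{Properties of the seed matrix}

From now on $\rho$ is fixed, $m$ is large, and $\nu$ is large in terms of
$m$. The symbol $\varepsilon$ denotes a positive quantity that does not
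depend on $\nu$ and tends to zero as $m\to\infty$. Its value may change
from line to line. Constants in $O(\cdot)$ do not depend on $m$. A
\emph{sphere} is the set of all vectors of one weight. A \emph{subcube} is
the set of all vectors with some prescribed entries.

\begin{lemma}
\label{lem:seed}
There are $c_0,\delta_0>0$, depending only on $\rho$, such that the
following hold with probability tending to one as $\nu\to\infty$. Here $P$
is either $M$ or $M^T$, and $r'$ is its number of rows.

(L) If each of $\mathcal A$ and $\mathcal B$ is a sphere or a subcube,
then
\[
\#\{x\in\mathcal A:Px\in\mathcal B\}\le
2^{\varepsilon\nu}\max\bigl(1,|\mathcal A||\mathcal B|2^{-r'}\bigr).
\]

(E) If $|x|\le\delta_0\nu$, then $|Px|\ge c_0\min(m|x|,\nu)$.

(G) Two columns of $P$ have at most two ones in common.
\end{lemma}

Property (L) is a weak form of list decoding. Its proof follows the
linear-independence argument of Zyablov and Pinsker~\cite{ZP}; see
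Ref.~\cite{MRRSW} for list decoding of LDPC codes.

\begin{proof}
We may generate $M$ by a uniform matching of half-edges, since at fixed
degrees the probability of no multiple edge stays bounded away from
zero~\cite{JLR}. Given vectors $x_1,\dots,x_t$, label each half-edge at a
column by the $t$ bits of these vectors in that position. The labels
arriving at the rows are distributed as independent samples from the
empirical distribution of labels, conditioned on reproducing that
distribution. This event has probability at least $(\ell\nu+1)^{-2^t}$. So
we may treat the labels as independent, at a cost polynomial in $\nu$.

(L) Fix a small $\eta>0$, and $\delta>0$ with $h(\delta)<\eta$. Cut each
set $\mathcal A\times\mathcal B$ into blocks of
$\lceil2^{r'-\eta\nu}\rceil$ pairs, the last block possibly smaller. There
are $2^{O(\nu)}$ blocks in all. Since $\eta$ is arbitrary, it suffices to
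show for large $m$ that no block contains more than $2^{\eta\nu}$ pairs
$(x,Px)$.

From such a block we could greedily choose $x_1,\dots,x_t$ whose nonzero
linear combinations all have relative weight in $[\delta,1-\delta]$,
because each step forbids at most $2^{t+1+\nu h(\delta)}$ vectors. For
such vectors and independent labels, Fourier inversion shows that the
labels in a row have any given sum with probability at most
$2^{-t}+(1-2\delta)^\ell$. This is at most $2^{1-t}$ for large $m$. The
union bound over blocks and $t$-tuples of pairs is a polynomial in $\nu$
times
\[
2^{O(\nu)}\,2^{t(r'-\eta\nu)}\,2^{(1-t)r'} .
\]
It tends to zero when $t$ is a large multiple of $1/\eta$.

(E) Let $s=|x|$ and $u=s/\nu$. Let $P$ have $N$ columns, column weight
$a$, and row weight $b$. Suppose first that $u\le m^{-2}$. Expose the $as$
edges at $x$ in turn. Each hits a previously hit row with probability at
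most $2as/r'$. The probability of at least $as/4$ such repeats is at most
$(32as/r')^{as/4}\le u^{as/12}$. Multiplied by $\binom Ns\le(e/u)^s$ and
summed over $s$, this tends to zero. With fewer repeats, $|Px|\ge as/2$.

Now let $m^{-2}<u\le\delta_0\le\rho/2$. With independent labels, $|Px|$ is
binomial with mean
\[
\mu=\tfrac12r'\bigl[1-(1-2s/N)^b\bigr]\ge c_1\min(ms,\nu),
\]
where $c_1>0$ depends only on $\rho$. It is below $\mu/2$ with probability
at most $e^{-\mu/8}$. For small $\delta_0$ and large $m$, this beats
$\binom Ns\le\min\{(em^2)^s,2^{\nu h(\delta_0)}\}$ by a factor exponential
in $\nu$.

(G) At fixed degrees, the expected number of violations is of order
$1/\nu$.
\end{proof}

We fix a matrix $M$ with these properties. By (E), the QHP code has
$d>\delta_0\nu$.

\section{The sum over all cycles}
\label{app:all}

\subsection{A product inequality}

Say that a list of vectors has \emph{capacity} $a$ with error $\eta$ if,
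for every $k\ge0$, at most $2^{(a-k)_++\eta}$ of its members agree with
any $k$ prescribed entries.

\begin{lemma}
\label{lem:product}
Consider $s\times t$ binary matrices whose $j$th column lies in a list of
capacity $a_j$ and whose $i$th row lies in a list of capacity $b_i$. Let
the capacities be nonnegative integers and the errors be at most $\eta$.
The logarithm of the number of such matrices is at most
\[
\frac1{st}\Bigl(\sum_ja_j\Bigr)\Bigl(\sum_ib_i\Bigr)+\eta(s+t).
\]
\end{lemma}

\begin{proof}
We may assume $a_j\le s$ and $b_i\le t$. Write $a=\sum a_j$ and
$b=\sum b_i$, and use induction on $s+t$. Fixing and deleting a row
replaces each $a_j$ by $(a_j-1)_+$, and likewise for a column.

If some $b_i=0$, fix that row, in at most $2^\eta$ ways. For $s=1$ we are
done. Otherwise $(a_j-1)_+\le a_j(s-1)/s$, so the main term does not
increase.

If all $b_i\ge1$, fix a column with $a_j\le a/t$. For $t=1$ the main term
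is $a$, and we are done. Otherwise the total main term is
\[
a_j+(a-a_j)\frac{b-s}{s(t-1)} .
\]
Since $b\le st$, this is nondecreasing in $a_j$. At $a_j=a/t$ it equals
$ab/(st)$.
\end{proof}

Below we round capacities up without comment. This changes the bounds by
$O(\nu)$.

\subsection{The weight of one line}

Assume $K\le K_p$. For $0\le\omega\le1/2$, define
\begin{align*}
\phi(\xi)&=(1-p)\log(1+\xi z)+p\log(1+\xi/z),\\
g(\omega)&=\inf_{0<\xi\le1}\{\phi(\xi)-\omega\log\xi\},\qquad
\kappa(\omega)=\max_{\omega'\le\omega}\{h(\omega')-g(\omega')\}.
\end{align*}
The function $g$ is continuous, with $g(0)=0$ and $g\le\phi(1)=\Phi$.
Hence
\begin{equation}
\kappa(\omega)\ge0,\qquad
\kappa(\omega)\ge h(\omega)-g(\omega)\ge h(\omega)-\Phi .
\label{eq:kappa}
\end{equation}

We partition the qubits into \emph{lines}. Unless stated otherwise, these
are the columns of $A$ and the rows of $B$. A vector $v$ on a line of
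length $N$ has \emph{density} $\omega=\min(|v|/N,1/2)$. The list of the
weights of all lines is the \emph{profile}. There are $2^{o(n)}$ profiles.

Let $\E$ denote the average over errors that have exactly
$\lfloor pN\rfloor$ ones on each line, placed uniformly and independently
on different lines. Such an error can be coupled to the original one so
that, on average, they differ in $O(\sqrt N)$ bits per line. One bit
changes $\ln\Xi(\mathcal D)$ by at most $4K$. So replacing
$[\ln\Xi(\mathcal D)]_p$ by $\E\ln\Xi(\mathcal D)$ costs $o(\nu)$ per
line.

For $0<\lambda\le1$ and a vector $v$ of density $\omega$ on one line,
\begin{equation}
\E L(v)^\lambda\le C(p,\lambda K)^{|v|},\qquad
\E L(v)\le2^{-N\kappa(\omega)+o(N)} .
\label{eq:line}
\end{equation}
Indeed, $L(v)$ is a product of single-bit factors $L_b\in\{z,1/z\}$, so
$\E L(v)^\lambda$ is an elementary symmetric mean of the numbers
$L_b^\lambda$. Maclaurin's inequalities give the first bound. Since
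$C(p,K)\le1$, they also show that $\E L(v)$ is nonincreasing in $|v|$. The
second bound follows from this monotonicity and from
\[
\binom N{|v|}\xi^{|v|}\,\E L(v)\le\prod_b(1+\xi L_b)\le2^{N\phi(\xi)} .
\]

\subsection{Scalar inequalities}

The function $h(\omega)^2/\omega$ increases on $(0,0.24]$ and decreases on
$[0.25,0.5]$. To see this, note that its derivative has the sign of
$(1+\omega)\ln(1-\omega)-\omega\ln\omega$, a concave function that
vanishes at $0$ and changes sign between $0.24$ and $0.25$. On the
remaining interval, bound $h$ by its tangent at $1/4$. This gives
\begin{equation}
h(\omega)^2\le2.64\,\omega\quad(\omega\le\tfrac12),\qquad
h(\omega)^2\le2.34\,\omega\quad(\omega\le0.12),\qquad
h(\omega)^2\le\omega\quad(\omega\le\tfrac5{256}).
\label{eq:h2}
\end{equation}

We also need a comparison between two points $(p,z)$ and $(p',z')$:
\begin{equation}
z\ge z',\quad\Phi\le\Phi'\quad\Longrightarrow\quad
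C\le C'\ \text{ and }\ \phi(\xi)\le\phi'(\xi)\ \text{ for }\xi\le1,
\label{eq:order}
\end{equation}
where primes refer to the second point. The variable $X=\log(1+L_b)$ has
mean $\Phi$ and lies between the two values taken by $X'$. So every
increasing convex function of $X$ has mean at most that for $X'$. Apply
this to $2^X-1$ and to $\log(1-\xi+\xi2^X)$.

\begin{lemma}
\label{lem:scalar}
Let $1/25\le R<3/5$. At every boundary point with $p\le p_*(R)$,
\begin{equation}
g(\omega)\le f(\omega)\equiv h(\omega)-\tfrac12h(\omega)^2,
\qquad0\le\omega\le\tfrac12 .
\label{eq:star}
\end{equation}
\end{lemma}

\begin{proof}
We first prove Eq.~(\ref{eq:star}) at any point with $\Phi\le0.48$ at
which $C\le2/5$ or $z\ge1/3$. For $\omega\ge1/4$, we have
$g\le0.48<f(1/4)\le f(\omega)$. For $\omega\le1/4$ and any
$C_0\ge\max(C,1/3)$, take $\xi=\omega/[(1-\omega)C_0]\le1$ and use
$\phi(\xi)\le\log(1+\xi C_0)$. This gives
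\begin{equation}
g(\omega)\le h(\omega)-\omega\log(1/C_0).
\label{eq:jensen}
\end{equation}
If $C\le2/5$, we are done by Eq.~(\ref{eq:h2}), since $2\log(5/2)>2.64$.

If $z\ge1/3$, apply Eq.~(\ref{eq:order}) with $(p',z')=(0.041,1/3)$, where
$\Phi'>0.48$ and $C'<0.443$. Since $2\log(1/0.443)>2.34$,
Eqs.~(\ref{eq:h2}) and (\ref{eq:jensen}) cover $\omega\le0.12$. The
function $f$ is concave, so on each remaining interval it suffices to
compare it with one linear function at the endpoints:
\begin{center}
\begin{tabular}{c|c|c|c}
interval & $\xi$ & $\phi'(\xi)-\omega\log\xi$ (rounded up)
& $f(\omega)$ (rounded down)\\ \hline
$[0.12,0.16]$ & $0.40$ & $0.3785,\ 0.4314$ & $0.3892,\ 0.4331$\\
$[0.16,0.20]$ & $0.60$ & $0.4311,\ 0.4606$ & $0.4331,\ 0.4613$\\
$[0.20,0.23]$ & $0.72$ & $0.4605,\ 0.4747$ & $0.4613,\ 0.4753$\\
$[0.23,0.25]$ & $0.81$ & $0.4736,\ 0.4797$ & $0.4753,\ 0.4821$
\end{tabular}
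\end{center}

At a boundary point $\Phi=\theta\le0.48$, so only $z<1/3$ remains. Let
$z_*=1/6$ if $p_*=1/25$, and $z_*=1/13$ if $p_*=1/40$. At $(p_*,z_*)$ we
have $C=2/5$, and $\Phi<0.326$ or $\Phi<0.1995$, respectively. In both
cases $\Phi<\theta$. Hence a boundary point with $p\le p_*$ has $z>z_*$.
At this $p$, the first part of the proof gives Eq.~(\ref{eq:star}) at
$z_*$ and at $1/3$. Finally, $\phi$ is jointly convex in $\ln\xi$ and
$\ln z$, so $g(\omega)$ is convex in $\ln z$. The inequality therefore
holds between these two values.
\end{proof}

\subsection{The free energy at the boundary}

\begin{lemma}
\label{lem:free}
At a boundary point with $0<p<p_*(R)$, one has
$[\ln\Xi(\ker H)]_p\le\varepsilon n$.
\end{lemma}

\begin{proof}
Let $Z$ be the contribution of one profile to $\Xi(\ker H)$. We show that,
under $\E$, the bound $Z\le2^{\varepsilon n}$ fails with probability
exponentially small in $n$, uniformly in the profile. This suffices,
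because there are $2^{o(n)}$ profiles and $\ln\Xi(\ker H)=O(n)$ always.

Write $\omega$ for the density of a column of $A$ and $\omega'$ for that
of a row of $B$, and put $x=h(\omega)$, $y=h(\omega')$. By (L), the
corresponding column of $\Sigma=MA=BM$ lies in a list of capacity
$\min(\nu x,r)$, and the corresponding row in a list of capacity $ry$,
with errors $\varepsilon\nu$. Given $\Sigma$, there are at most
$2^{(\nu x-r)_++\varepsilon\nu}$ choices for the column of $A$ and
$2^{\varepsilon\nu}$ for the row of $B$.

\emph{Case $R<3/5$.} By Lemma~\ref{lem:product} and Eq.~(\ref{eq:line}),
$(r\nu)^{-1}\log\E Z$ is at most $\varepsilon$ plus the average, over all
pairs of a column and a row, of
\[
y\min(x,\rho)+(x/\rho-1)_+-\kappa(\omega)/\rho-\rho\,\kappa(\omega').
\]
If $x\le\rho$, Lemma~\ref{lem:scalar} bounds this by
$xy-x^2/(2\rho)-\rho y^2/2\le0$. If $x>\rho$, Eq.~(\ref{eq:kappa}) bounds
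it by $\theta/\rho+\rho\theta-1=0$. Markov's inequality completes this
case.

\emph{Case $R\ge3/5$.} Now $\theta\le1/5$, $\rho<0.209$, and
$p\le p_H<1/32$. Put
\[
\gamma=\rho-\theta=\rho^2\theta,\qquad
\omega_1=\tfrac58p_H,\qquad\lambda=\min(1,K_p/2K)\ge\tfrac12 .
\]
We claim that
\begin{equation}
\kappa(\omega_1)\ge\gamma,\qquad h(\omega_1)\le0.7\,\theta,\qquad
C(p,\lambda K)\le2^{-3/2}.
\label{eq:three}
\end{equation}
We use $u\ln(e/u)-u^2\le h(u)\ln2\le u\ln(e/u)$.

For the first claim, $h(q)\ge\Phi=h(p_H)$ gives
$z\ge z_H\equiv p_H/(1-p_H)$. Apply Eq.~(\ref{eq:order}) with
$(p',z')=(p_H,z_H)$ and take $\xi=3z_H/2$. Since $z_H\le1/31$,
\[
\kappa(\omega_1)\ge\frac{p_H}{\ln2}
\Bigl[\frac58\Bigl(1+\ln\frac{12}5\Bigr)-\ln\frac52-\frac3{62}\Bigr]
>0.29\,p_H .
\]
On the other hand, $h(u)^3/u$ increases on $(0,1/32]$, so
\[
\gamma=(1+\rho^2)^2h(p_H)^3\le1.09\cdot32\,h(1/32)^3\,p_H<0.29\,p_H .
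\]
The second claim follows from
\[
\frac{h(\omega_1)}{h(p_H)}\le
\frac58\Bigl[1+\frac{\ln(8/5)+p_H}{\ln(e/p_H)-p_H}\Bigr]<0.7 .
\]
For the third, if $K\ge K_p/2$, then
$C(p,\lambda K)=2\sqrt{p(1-p)}<0.35$. Otherwise
$C(p,K)\le2z\le2(2^{1/5}-1)<0.3$.

Call a column of $A$ \emph{dense} if $\omega\ge\omega_1$ and \emph{sparse}
otherwise. Let $\alpha$ be the fraction of dense columns. Given $B$, the
expected sum over one dense column is at most
\[
2^{\nu[(x-\rho)_+-\kappa(\omega)+\varepsilon]}
\le2^{-\nu(\gamma-\varepsilon)},
\]
by Eqs.~(\ref{eq:kappa}) and (\ref{eq:three}). Let $Z'$ be the sum over
$B$ and the sparse columns, subject only to the checks in the sparse
columns. Conditionally on the error outside the dense columns, the mean of
$Z$ is at most $2^{-\alpha\gamma\nu^2+\varepsilon n}Z'$. It remains to
show that $Z'\le2^{\alpha\gamma\nu^2+\varepsilon n}$, except with
exponentially small probability.

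Suppose $\alpha\ge0.7$, and let $u=\min(1-\alpha,\rho\theta)$. First sum
over $\lfloor u\nu\rfloor$ of the sparse columns. Each contributes at most
$2^{0.7\theta\nu}$ in expectation. They prescribe that many entries in
every row of $\Sigma$. By (L) and Eq.~(\ref{eq:kappa}), each row of $B$
then contributes at most
\[
2^{(ry-u\nu)_+-r\kappa(\omega')+\varepsilon\nu}
\le2^{r\theta-u\nu+\varepsilon\nu}.
\]
Each remaining sparse column contributes at most $2^{\varepsilon\nu}$.
Thus
\[
\nu^{-2}\log\E Z'\le\gamma-u(\rho-0.7\,\theta)+\varepsilon .
\]
If $u=1-\alpha$, this is at most $\alpha\gamma+\varepsilon$, since
$\rho-0.7\,\theta\ge\gamma$. If $u=\rho\theta=\gamma/\rho$, it is at most
$0.7\gamma+\varepsilon\le\alpha\gamma+\varepsilon$.

Suppose instead $\alpha<0.7$. Apply Lemma~\ref{lem:product} to the
submatrix of $\Sigma$ formed by the sparse columns, and bound
$(Z')^\lambda$ by the sum of the $\lambda$th powers of its terms. By
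Eqs.~(\ref{eq:line}) and (\ref{eq:three}),
$(r\nu)^{-1}\log\E(Z')^\lambda$ is at most $\varepsilon$ plus the average,
over pairs of a sparse column and a row, of
\[
xy-\tfrac32\bigl[(1-\alpha)\omega/\rho+\rho\omega'\bigr]
\le\sqrt{2.64\,\omega\omega'}-3\sqrt{0.3\,\omega\omega'}\le0 .
\]
Here we used Eq.~(\ref{eq:h2}) and $\omega_1<5/256$. In both ranges of
$\alpha$, Markov's inequality gives the required bound on $Z'$.
\end{proof}

\section{Cycles of small weight}
\label{app:light}

We use the standard fact that a graph of maximum degree $\Delta$ has at
most $(e\Delta)^s$ connected sets of $s$ vertices containing a given
vertex.

\begin{lemma}
\label{lem:sample}
There is $\tau_0>0$, depending only on $\rho$, with the following
property. For $m^{-1/2}\le\tau\le\tau_0$ and $P\in\{M,M^T\}$, there is a
random set $Q$ of rows of $P$ that contains each row with probability at
most $2\tau$ and that always meets the support of $Px$ for every $x$ with
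$0<|x|\le2\tau^2\nu$.
\end{lemma}

\begin{proof}
Take $2\tau_0^2\le\delta_0$. Join two columns of $P$ if they share a row.
The images under $P$ of the connected components of $x$ have disjoint
supports, so it suffices to treat connected $x$. By (E), $Px\ne0$.

Select each row independently with probability $\tau$. For every connected
$x$ in the stated range whose image $Px$ is missed, add the support of
$Px$. By (E), a given row is added with probability at most
\[
\sum_{s\ge1}m(em^2)^se^{-c_0\tau ms}
+2^{\nu h(2\tau^2)}e^{-c_0\tau\nu}.
\]
The first term is below $\tau/2$ for large $m$, since $\tau m\ge\sqrt m$.
The second is below $\tau/2$ for small $\tau_0$ and large $\nu$.
\end{proof}

The \emph{outline} of a cycle $(A,B)$ is its profile together with the
matrix $\Sigma=MA=BM$.

\begin{lemma}
\label{lem:outline}
For every $\beta>0$ there is $\delta>0$, independent of $m$, such that the
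following holds for large $m$. For $\delta_0\nu\le W\le\delta n$, the
irreducible cycles of weight $W$ have at most $e^{\beta W}$ different
outlines.
\end{lemma}

\begin{proof}
Put $\tau=\max\{(W/n)^{1/8},m^{-1/2}\}$. We describe an outline with
$O(W\tau\log(1/\tau))$ bits. This suffices, since $\tau$ is arbitrarily
small for small $\delta$ and large $m$.

Take sets $Q$ and $Q'$ from Lemma~\ref{lem:sample}, for $M$ and $M^T$. Let
$S$ consist of the ones of $B$ in the rows $Q$ and the ones of $A$ in the
columns $Q'$. By Markov's inequality, some outcome has
$|Q|+|Q'|\le12\tau\nu$ and $|S|\le6\tau W$. Call a line \emph{heavy} if
its weight exceeds $\tau^2\nu$, and \emph{light} otherwise. Record:
\begin{enumerate}
\item the sets $Q$ and $Q'$;
\item the set $S$;
\item the positions and weights of the heavy lines;
\item the entries of $\Sigma$ that lie in both a heavy row and a heavy
column.
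\end{enumerate}
The first two items determine the rows $Q$ of $\Sigma=BM$. Since also
$\Sigma=MA$, the property of $Q$ then determines every light column of
$A$. In the same way they determine every light row of $B$. With the last
two items, this gives the outline.

Item 1 costs at most $2\nu h(6\tau)$ bits, which is within the budget
because $\nu\le W/\delta_0$. There are at most $W/(\tau^2\nu)$ heavy
lines, so item 3 costs $o(W)$ bits as $\nu\to\infty$. Item 4 costs at most
$W^2/(\tau^4\nu^2)\le2\tau^4W$ bits. If $\tau=(W/n)^{1/8}$, item 2 costs
at most $nh(6\tau W/n)=O(W\tau\log(1/\tau))$ bits.

It remains to describe $S$ when $\tau=m^{-1/2}$. Let $\Gamma$ be the graph
in which two qubits are adjacent if they share a check. Its degree is at
most $2m^2$, and the support of an irreducible cycle is connected in it.
Each qubit of the support lies in at least $\ell$ checks, and each of
these contains another qubit of the support. By (G), two qubits share at
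most two checks. So the subgraph induced by the support has minimum degree
at least $\ell/2$.

In this subgraph, take a maximal set $U$ of vertices at mutual distance at
least three. Their neighborhoods are disjoint, so $|U|\le2W/\ell$. Every
vertex is within distance two of $U$. Hence $U\cup S$ is connected in the
fifth power of $\Gamma$, a graph of degree $O(m^{10})$. It has $O(\tau W)$
vertices, so it and its subset $S$ can be described with
$\log n+O(\tau W\log m)$ bits, as required.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

The next lemma is a version of the sprinkling argument from percolation
theory.

\begin{lemma}
\label{lem:sprinkle}
Let $p<p_1$ and $\sigma=(p_1-p)/(1-p)$. Let $\mathcal D\subseteq\F^N$ be a
nonempty set of vectors of weight at least $W$. If
$[\ln\Xi(\mathcal D)]_{p_1}\le K\sigma W$, then
\[
[\Xi(\mathcal D)^\lambda]_p\le e^{-\lambda K\sigma W/2}
\qquad\text{for }0<\lambda\le\sigma W/(4KN).
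\]
\end{lemma}

\begin{proof}
Write $V(e)=\ln\Xi(\mathcal D)$. Obtain an error $e_1$ of rate $p_1$ by
turning each zero of $e$ into a one with probability $\sigma$. Let
$\langle\cdot\rangle$ be the average over $v\in\mathcal D$ with weights
proportional to $L(v)$ for the error $e$. By Jensen's inequality,
\[
V(e_1)-V(e)\ge4K\bigl\langle|v\cap(e_1\setminus e)|\bigr\rangle .
\]
Given $e$, the right side has mean
$4K\sigma\langle|v\setminus e|\rangle$. Also
$4K|v\setminus e|=2K|v|-\ln L(v)\ge2KW-V(e)$. Therefore
\[
(1-\sigma)[V]_p\le[V]_{p_1}-2K\sigma W,
\]
and so $[V]_p\le-K\sigma W$. One bit changes $V$ by at most $4K$. The
bounded-difference inequality~\cite{McDiarmid} gives
$[e^{\lambda V}]_p\le\exp(\lambda[V]_p+2\lambda^2K^2N)$, and the claim
follows.
\end{proof}

\subsection{Part (a)}

By continuity of $K_0$, there is a boundary point $(p_1,K_1)$ with
$p<p_1<p_*(R)$ and $K_1\le K$. We first work at $K_1$.

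Consider one line. Let $\mathcal D$ be the set of vectors on it with a
given weight $W$ and a given image under $M$, or under $M^T$ for a row. We
claim that
\begin{equation}
[\Xi(\mathcal D)^\lambda]_p\le e^{-2\beta W},
\label{eq:oneline}
\end{equation}
with $\lambda\in(0,1]$ and $\beta>0$ independent of $m$. If
$W\ge\delta_0\nu/2$, then (L), Eqs.~(\ref{eq:kappa}) and (\ref{eq:line}),
and $\theta<\rho$ give $[\ln\Xi(\mathcal D)]_{p_1}\le\varepsilon\nu$. So
Lemma~\ref{lem:sprinkle} applies for large $m$, with
$\lambda=\min\{1,\sigma\delta_0/(8K_1)\}$. If $W<\delta_0\nu/2$, then
$\mathcal D$ has at most one member, by (E). The left side is then at most
$C(p,\lambda K_1)^W$, and $C(p,\lambda K_1)<1$ since $K_1<K_p$. This
proves the claim.

Take $\delta$ from Lemma~\ref{lem:outline} for this $\beta$. Let
$\mathcal I_<$ consist of the members of $\mathcal I$ of weight at most
$\delta n$, and let $\mathcal I_>$ be the rest. The sum of $L$ over the
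cycles with one outline is a product of sums $\Xi(\mathcal D)$, one for
each line, and these factors are independent. By Eq.~(\ref{eq:oneline})
and $d>\delta_0\nu$,
\[
[\Xi(\mathcal I_<)^\lambda]_p\le
\sum_{W\ge\delta_0\nu}e^{\beta W}e^{-2\beta W}.
\]
By Lemma~\ref{lem:free},
$[\ln\Xi(\mathcal I_>)]_{p_1}\le\varepsilon n\le K_1\sigma\delta n$ for
large $m$. Lemma~\ref{lem:sprinkle} then shows that a fixed positive
moment of $\Xi(\mathcal I_>)$ is exponentially small in $n$.

By Markov's inequality, there is $c'>0$ such that
$\Xi(\mathcal I)\le e^{-c'\nu}$, except with probability at most
$e^{-c'\nu}$. On this event every term of the sum is below one, so raising
$K_1$ to $K$ does not increase it. Equation~(\ref{eq:cluster}) then gives
$\Delta F_e\le e^{-c'\nu}$ at $K$. On the exceptional event,
$\Delta F_e\le n(\ln2+2K)$. This proves the bound on $[\Delta F_e]_p$.

Finally, suppose that a minimum-weight error $e'$ with the syndrome of $e$
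is not equivalent to $e$. Then $e+e'$ contains some $v\in\mathcal I$.
Minimality gives $|e'+v|\ge|e'|$. Since $e$ and $e'$ are complementary on
$v$, this means $|e+v|\le|e|$, or $L(v)\ge1$. So minimum-weight decoding
can fail only on the exceptional event.

\subsection{Part (b)}

It suffices to prove $[\Delta F_e]_p\ge cn$. The bound on $P_{\rm succ}$
then follows, with a smaller $c$, from the bounded-difference inequality.
The quantity $[\Delta F_e]_p$ is the cross entropy between the true and
the assumed distribution of the error class given the syndrome. It is
therefore smallest at $K=K_p$, and we may assume $K\le K_p$ and
$\Phi>\theta$.

\emph{The sum over cycles.} Let $\pi_u$ be the distribution of the
syndrome at error rate $u$. Then
$[\log\Xi(\ker H)]_p=n\Phi+[\log\pi_q(He)]_p$. Since $q\ge p$, an error of
rate $q$ is a sum of independent errors $e+e'+e''$, where $e$ has rate $p$
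and $e',e''$ have equal rates. Let $u$ be the rate of $e+e'$. For any
syndrome $s$, $\pi_q(s)$ is the mean of $\pi_u(s+He')$. By Jensen's
inequality, $[\log\pi_q(He)]_p$ is at least the mean of
$\log\pi_u(H(e+e'))$. This is minus the entropy of $\pi_u$, so it is at
least $-r\nu$. Hence
\begin{equation}
(r\nu)^{-1}[\log\Xi(\ker H)]_p\ge\Phi/\theta-1>0 .
\label{eq:lower}
\end{equation}

\emph{The sum over trivial cycles.} We sum over $Y$, with $A=YM$ and
$B=MY$. The lines are now the rows of $A$ and the columns of $B$. Fix a
profile. Write $\omega$ and $\omega'$ for the densities of a row and a
column, and put $x=1-h(\omega)$, $y=1-h(\omega')$. By (L), the
corresponding row of $Y$ lies in a list of capacity $(r-\nu x)_+$, and the
corresponding column in a list of capacity $\nu-ry$. By
Lemma~\ref{lem:product} and Eq.~(\ref{eq:line}),
$(r\nu)^{-1}[\log\Xi(\mathcal C_G)]_p$ is at most $\varepsilon$ plus the
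maximum over $\omega,\omega'$ of
\[
J=(1-x/\rho)_+(1-\rho y)-\kappa(\omega)/\rho-\rho\,\kappa(\omega').
\]
In view of Eq.~(\ref{eq:lower}), it remains to show that $J$ stays below
$\Phi/\theta-1$ by a positive constant.

If $x\ge\rho$, then $J\le0$. Otherwise put
$I(\omega)=\Phi-g(\omega)\ge0$. Equations~(\ref{eq:theta}) and
(\ref{eq:kappa}) give
\begin{equation}
J-(\Phi/\theta-1)\le xy-I(\omega)/\rho-\rho I(\omega')-R/\theta .
\label{eq:gap}
\end{equation}
If $R\ge3/5$, then $R/\theta\ge3$, and the right side is at most $-2$.

If $R<3/5$, compare with the boundary point at the same $p$, which has a
smaller $q$. For $\xi\le1$,
\[
\phi(\xi)-\Phi=(1-p)\log(1-q+q\xi)+p\log(q+(1-q)\xi).
\]
This is nonincreasing in $q$ for $q\ge p$. Indeed, its derivative is
nonpositive if $p(1-q+q\xi)\le(1-p)(q+(1-q)\xi)$, an inequality that is
linear in $\xi$ and holds at $\xi=0$ and $\xi=1$. So $I(\omega)$ is at
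least its value at the boundary point. By Lemma~\ref{lem:scalar},
\[
I(\omega)\ge\theta-f(\omega)=(x^2-R)/2,
\]
and likewise $I(\omega')\ge(y^2-R)/2$. Since
$xy\le x^2/(2\rho)+\rho y^2/2$, the right side of Eq.~(\ref{eq:gap}) is at
most $-R/(2\theta)$. This completes the proof. \qed

\end{document}
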